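# Replicating Instrumental Variable Estimates Across Studies Without Rate Conditions on Sampling Weights or Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare instrumental variable (IV) analyses of two cohorts, the local average treatment effect (LATE) of one must be reweighted to the compliers of the other. The correct weights involve the sampling probabilities and both compliance scores, and doubly robust inference requires estimating them at a sufficient rate. We remove this requirement when the conditional LATE lies in a known Donsker class. Our estimator assigns weights one subject at a time and exploits the sign of the first stage, which monotonicity supplies. One version is asymptotically normal with no estimate of the weights. A second attains the nonparametric efficiency bound from estimates that are merely consistent. Compliance may be arbitrarily rough, may approach zero, and may weaken with the sample size. We also give finite-sample confidence sets valid at every instrument strength, and a lower bound showing that the complexity condition cannot be dropped even when the sampling weights are known.

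## 1 Introduction

Two sound studies of the same exposure can disagree because they enroll different people. IV studies can also disagree because the instrument moves different people. In Mendelian randomization, for example, a genetic variant may shift lipid levels appreciably in one subgroup and hardly at all in another. Each study identifies an average effect among its own compliers [2, 3], so an assessment of replication must align the two complier populations [4].

Zawadzki and Gillen [1] proposed a survey weighted LATE (SWLATE) for this purpose. Their Theorem 3.1 asserts root-$n$ normality around the target study's LATE when the sampling weights are estimated consistently, at any rate. That guarantee is attractive because selection into a cohort is hard to model. However, it does not hold as stated, as Section 2 shows.

Other work does not supply it either. Influence function estimators of transported complier effects, under various identifying assumptions, rely on products of nuisance errors being small [5, 6]. The estimator of Li et al. [7], which borrows an instrument from an auxiliary population, also requires a first stage bounded away from zero. Jackknife methods accommodate many weak instruments but retain nuisance rates [8]. For unconfounded treatments, higher-order estimators weaken the rate conditions in Hölder models [9, 10].

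Closest to our aim, Hirshberg and Wager [11] obtain efficiency with no rate on the weights by balancing over a Donsker class of regression functions; see also [12]. Their argument needs the residual to have mean zero given everything used to construct the weights. In an IV study, the quantities to be balanced contain the unknown compliance score. Replacing it by each subject's observed first stage makes that subject's weight depend on their own treatment, which is confounded.

We resolve this by fixing each weight before looking at the subject's instrument and treatment, and letting later subjects correct the resulting imbalance. Monotonicity tells us which way a correction will act, even though its size is unknown. This gives efficient inference under a Donsker condition with no smoothness, estimation rate, or positive lower bound for compliance. To our knowledge, no earlier result does so.

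The construction draws on Blackwell's approachability [13], randomly smoothed potentials [14], and perturbations placed at sample points [15]. Predictable debiasing weights were used for adaptively collected data by Deshpande et al. [16].

Section 2 gives the assumptions and the estimand. Section 3 presents the estimator and the main theorem. Section 4 gives finite-sample guarantees, and Section 5 a converse. Proofs are in the Appendix.

## 2 Notation and Set-Up

Study $A$ is the target and study $B$ is to be reweighted. They provide independent i.i.d. samples of sizes $N$ and $n$. A record consists of covariates $X$, a binary instrument $Z$, a binary treatment $D$, and an outcome $Y$. Potential outcomes are scaled to $[0,1]$. Since the purpose is replication, the outcomes of $A$ are not used.

For $s\in\{A,B\}$, let $P_s$ be the covariate law and $\|\cdot\|_s$ the $L_2(P_s)$ norm. Define
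$$e_s(X)=E_s[Z\mid X],\qquad m^s_z(X)=E_s[D\mid X,Z=z],\qquad \mu^s_z(X)=E_s[Y\mid X,Z=z].$$
The compliance score is $\delta_s=m_1^s-m_0^s$, with mean $\bar\delta_s$. Fix known constants $c\in(0,1/2]$ and $M\ge1$, with $c\le N/n\le1/c$. Let $\mathcal F$ be a known, pointwise measurable class of functions bounded by one.

**Assumption 1 (Valid Instrument).** Conditional independence of the instrument, exclusion and monotonicity hold in both studies. Also $c\le e_s\le1-c$ and $\bar\delta_A>0$.

**Assumption 2 (Common Conditional LATE).** There is $\beta\in\mathcal F$ with $\mu_1^s-\mu_0^s=\delta_s\beta$ almost surely in both studies.

**Assumption 3 (Complier Overlap).** $\delta_A\,dP_A=r\,\delta_B\,dP_B$ for some function $r$ with $0\le r\le M-c$.

Monotonicity gives $\delta_s\ge0$. The LATE of study $A$ is
$$\theta=E_A[\delta_A\beta]/\bar\delta_A .$$
In terms of the sampling weight $w=dP_A/dP_B$, we have $r=w\delta_A/\delta_B$ wherever $\delta_B>0$.

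The SWLATE of [1] is instead $E_A[\delta_B\beta]/E_A[\delta_B]$. To see the difference, let $X$ be a fair coin in both studies, with $\beta(x)=x/2$ and $\delta_B=1/2$. If $\delta_A(x)=(1+2x)/4$, the SWLATE is $1/4$ while $\theta=3/8$. If $\delta_A=1/2$, then $\theta=1/4$. Thus the covariates of $A$ do not suffice, and we also use its instrument and treatment.

In the second case the SWLATE equals $\theta$, but the consistent weights $\hat w(x)=1+n^{-1/4}x$ give its estimator a bias asymptotic to $n^{-1/4}/8$. The proof in [1] bounds this remainder by $o_P(1)$, where $o_P(n^{-1/2})$ is needed.

We fit $\hat e_s\in[c,1-c]$, $\hat m_z^s,\hat\mu_z^B\in[0,1]$ and an initial weight $\hat r\in[0,M]$ on independent data, and treat them as fixed. Suppressing the study label, the usual doubly robust scores are
$$\hat V=\hat m_1-\hat m_0+\frac{Z-\hat e}{\hat e(1-\hat e)}(D-\hat m_Z),\qquad \hat U=\hat\mu_1-\hat\mu_0+\frac{Z-\hat e}{\hat e(1-\hat e)}(Y-\hat\mu_Z).$$
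Both are bounded by $L=1+1/c$. Put $\hat W=\hat U-\beta(X)\hat V$, and write $U,V,W$ for the versions with the true nuisance functions. The within-study product error is
$$\varepsilon_n=\sum_{s}\|\hat e_s-e_s\|_s\max_z\|\hat m^s_z-m^s_z\|_s+\|\hat e_B-e_B\|_B\max_z\|\hat\mu^B_z-\mu^B_z\|_B .$$
It is zero if the true instrument propensity scores are used. Direct calculation gives
$$E[\hat V\mid X]-\delta=(\hat e-e)\left\{\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\right\},$$
and likewise for $\hat U$. Hence the biases $b_s=E_s[\hat V\mid X]-\delta_s$ and $b_W=E_B[\hat W\mid X]$ satisfy
$$E_A|b_A|+E_B|b_B|+E_B|b_W|\le C\varepsilon_n. \tag{1}$$
Throughout, $C$ denotes a constant depending only on $c$ and $M$.

For a class $\mathcal H$ and independent fair signs $\sigma_i$, define
$$R_k^s(\mathcal H)=E_s\sup_{h\in\mathcal H}\Big|\sum_{i=1}^k\sigma_ih(X_i)\Big|,\qquad \mathfrak R(\mathcal H)=\sum_{k=1}^N\frac{R_k^A(\mathcal H)}k+\sum_{k=1}^n\frac{R_k^B(\mathcal H)}k .$$

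## 3 Nonparametric Estimation of the Target LATE with Unknown Sampling Weights and Compliance

The procedure takes a preliminary estimate $\hat\beta$ bounded by one, a class $\mathcal H$ bounded by two that is meant to contain $\beta-\hat\beta$, and a threshold $\lambda\ge0$.

Index the coordinates of $\mathbb R^{N+n}$ by the subjects of both studies, with unit vectors $\mathbf 1_i$. Let $\xi$ have independent coordinates with Laplace density $(2\kappa)^{-1}\exp(-|z|/\kappa)$, where $\kappa=2ML$. The imbalance of a vector $S$ and its smoothed version are
$$\|S\|_{\mathcal H}=\sup_{h\in\mathcal H}\Big|\sum_iS_ih(X_i)\Big|,\qquad \Phi(S)=E_\xi\|S+\xi\|_{\mathcal H}.$$
The function $\Phi$ is convex and differentiable. Write $\mathbb P_A$ for the average over study $A$, and $\bar V_A=\mathbb P_A\hat V$.

**Definition 3.1 (Sequential Balancing for Two Studies).**

1. Set $S_0=0$ and $q=N^{-1}\sum_{j\in A}\hat V_j\mathbf 1_j$. Draw a uniformly random ordering $\pi$ of study $B$.
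2. For $t=1,\dots,n$, with $i=\pi(t)$:
   - (a) Compute $u_i=\partial_i\Phi(S_{t-1})$.
   - (b) Set $\gamma_i=\hat r(X_i)$ if $|u_i|<\lambda$. Otherwise set $\gamma_i=M\operatorname{sgn}(u_i)$, where $\operatorname{sgn}(0)=1$.
   - (c) Update $S_t=S_{t-1}+q-\gamma_i\hat V_i\mathbf 1_i$.
3. Report $\hat\theta=\hat\psi/\bar V_A$ (or zero if $\bar V_A=0$), where
$$\hat\psi=\mathbb P_A[\hat V\hat\beta]+\frac1n\sum_{i\in B}\gamma_i\{\hat U_i-\hat\beta(X_i)\hat V_i\}.$$

To obtain $\hat\beta$ and $\mathcal H$, choose any $\ell_n\to\infty$, such as $\log n$. Set aside $\lceil n/\ell_n\rceil$ further subjects from $B$, with average $\mathbb P_0$. With $\tau_n=\ell_n/\sqrt n$, let
$$\hat{\mathcal F}=\Big\{f\in\mathcal F:\ \sup_{g\in\mathcal F}\big|\mathbb P_0[(\hat U-f\hat V)g]\big|<\tau_n\Big\},\qquad \hat\beta\in\hat{\mathcal F},\qquad \mathcal H=\hat{\mathcal F}-\hat\beta. \tag{2}$$
If the set is empty, use $\mathcal F$ in its place. The variance estimator is
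$$\hat v=\frac nN\mathbb P_A[\hat V^2(\hat\beta-\hat\theta)^2]+\frac1n\sum_{i\in B}\gamma_i^2\{\hat U_i-\hat\beta(X_i)\hat V_i\}^2 .$$

**Theorem 3.1 (Inference for the Target LATE).** *Let the laws and fitted functions vary with $n$. Suppose that Assumptions 1–3 hold, together with the following conditions.*

1. *$\sqrt n\,\varepsilon_n\to0$.*
2. *For both studies, $R_k^s(\mathcal F)/\sqrt k$ is bounded in $k$ and $n$. Moreover, $R^s_{k_n}(\mathcal F^s_{\eta_n})=o(\sqrt{k_n})$ whenever $k_n\to\infty$ and $\eta_n\to0$, where $\mathcal F^s_\eta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_s\le\eta\}$.*
3. *The sampling weight $w$ exists and is at most $M$.*
4. *$\sqrt n\,\bar\delta_A\to\infty$, and $\sqrt n\,\delta_B(X)/\ell_n\to\infty$ in $P_B$-probability.*

*Apply Definition 3.1 with (2) in either of two ways.*

- ***(a) No estimate of the weights.*** *Take $\lambda=0$, and put $\bar\gamma=M$.*
- ***(b) Consistent weights.*** *Take $\lambda=1/\max(1,\sqrt n\,\mathbb P_0\hat V)$, and put $\bar\gamma=r$. Assume that $\hat e_s,\hat m_z^s,\hat\mu_z^B$ are $L_2$-consistent, that $E_B[\delta_B|\hat r-r|]=o(\bar\delta_B)$, and that $\bar\delta_B/\delta_B(X)=O_{P_B}(1)$.*

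*In both cases $\hat v-v_n\to_P0$, where*
$$v_n=\frac nNE_A[\hat V^2(\beta-\theta)^2]+E_B[\bar\gamma^2\hat W^2].$$
*If $\liminf v_n>0$, then*
$$\sqrt n\,\bar V_A(\hat\theta-\theta)/\sqrt{\hat v}\ \overset d\to\ N(0,1).$$
*In case (b), furthermore,*
$$\bar\delta_A(\hat\theta-\theta)=\mathbb P_A[V(\beta-\theta)]+\frac1n\sum_{i\in B}r(X_i)W_i+o_P(n^{-1/2}). \tag{3}$$

The corresponding Wald interval is $\hat\theta\pm z_{1-\alpha/2}\sqrt{\hat v/n}\,/|\bar V_A|$.

Condition 2 is asymptotic equicontinuity in mean. For fixed covariate laws it holds for every bounded class that is Donsker under both [17, Lemmas 2.3.6 and 2.3.11]. It holds for all sequences of laws if $\mathcal F$ has a finite uniform entropy integral [17, Sections 2.5.1 and 2.8.2]. Hölder balls of order greater than $d/2$ on $[0,1]^d$ are an example.

Consider fixed laws, as in [1], with $\ell_n=\log n$. Condition 4 and the last requirement in (b) then reduce to ordinary relevance, $\delta_B>0$ almost surely. Truncating $\hat w\hat\delta_A/\hat\delta_B$ to $[0,M]$ gives a suitable $\hat r$ whenever its three components are consistent. For Euclidean covariates, universally consistent regression estimators exist [18], so no model for these components is needed. The theorem also covers weak instruments, such as $\delta_s=\omega_nd_s$ with fixed covariate laws, fixed $d_s>0$ and $\sqrt n\,\omega_n/\ell_n\to\infty$. The strength $\omega_n$ need not be known.

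At fixed laws, (3) is the efficient influence function expansion for unrestricted observed-data distributions. To see this, perturb study $B$ along a bounded score $g$ that vanishes where $\delta_B$ is near zero; such scores are dense. The derivative of $\beta$ is $E_B[Wg\mid X]/\delta_B$, so that of $\theta$ is $E_B[rWg]/\bar\delta_A$. Perturbing study $A$ gives $E_A[V(\beta-\theta)g]/\bar\delta_A$. Because (3) is linear, averaging over a fixed number of cross-fitting folds recovers the observations used for training.

## 4 Finite-Sample Bounds at Any Instrument Strength

Without the preliminary step (2), the procedure has guarantees that need none of Conditions 1–4. The confidence set below inverts a test in the manner of Anderson and Rubin [19], adding a worst-case bias bound as in [20].

**Theorem 4.1 (Finite-Sample Inference).** *Apply Definition 3.1 with $\hat\beta=0$, $\mathcal H=\mathcal F$ and $\lambda=0$, and truncate $\hat\theta$ to $[-1,1]$. Under Assumptions 1–3,*
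$$E|\hat\theta-\theta|\le\frac{C}{\bar\delta_A}\left\{\frac{\mathfrak R(\mathcal F)}n+\frac1{\sqrt n}+\varepsilon_n\right\}. \tag{4}$$
*If $\hat e_s=e_s$ in both studies, then under Assumptions 1 and 2 alone the set*
$$\left\{\vartheta\in[-1,1]:\ |\hat\psi-\vartheta\bar V_A|\le\frac{\|S_n\|_{\mathcal F}}n+L\sqrt{8\Big(\frac1N+\frac{M^2}n\Big)\log\frac2\alpha}\right\}$$
*contains $\theta$ with probability at least $1-\alpha$. If Assumption 3 also holds, its expected length obeys the bound in (4), with a constant that also depends on $\alpha$.*

When $R_k^s(\mathcal F)=O(\sqrt k)$ and $\varepsilon_n=O(n^{-1/2})$, the error is $O\{1/(\sqrt n\,\bar\delta_A)\}$. This is the usual order for a Wald estimator that uses the target study's own outcomes. It holds uniformly over all sampling weights and compliance scores that satisfy complier overlap.

## 5 Necessity of a Restriction on the Conditional LATE

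Say that $\mathcal F$ *contains a box of size $\Lambda$* if there are distinct points $x_0,\dots,x_J$ and numbers $\epsilon_j\in(0,1/2]$, with $\sum_{j=1}^J\epsilon_j^2=\Lambda^2$, that have the following property. For every $\sigma\in\{\pm1\}^J$, some $f_\sigma\in\mathcal F$ satisfies $f_\sigma(x_0)=0$ and $f_\sigma(x_j)=\sigma_j\epsilon_j$ for $j\ge1$.

**Theorem 5.1 (Failure of Root-$n$ Replication).** *Suppose that $0\in\mathcal F$ and that $\mathcal F$ contains boxes of arbitrarily large size. Take $N=n$, $M=3$ and $\ell_n=\log n$. There are finite sets $\mathcal P_n$ of pairs of laws such that:*

1. *Every sequence from $\mathcal P_n$ satisfies all hypotheses of Theorem 3.1(b) except Condition 2, with common fitted functions. In addition, $w=1$, $e_s=1/2$ and $\bar\delta_s\to1/2$.*
2. *For no estimator $\tilde\theta$ based on study $B$ and on $(X,Z,D)$ from study $A$ is $\sqrt n(\tilde\theta-\theta)$ bounded in probability uniformly over $\mathcal P_n$.*

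For effects defined on countably many strata, this gives an exact dichotomy. Let
$$\mathcal F=\{f:|f(j)|\le a_j\text{ for }j=0,1,\dots\},\qquad 0<a_j\le1/2.$$
Applying the Cauchy–Schwarz inequality separately to $j<J$ and $j\ge J$ gives, for every covariate law,
$$\frac{R_k^s(\mathcal F)}{\sqrt k}\le\Big(\sum_ja_j^2\Big)^{1/2},\qquad \frac{R_k^s(\mathcal F^s_\eta)}{\sqrt k}\le\eta\sqrt J+2\Big(\sum_{j\ge J}a_j^2\Big)^{1/2}.$$
If $\sum a_j^2<\infty$, Condition 2 therefore always holds. If $\sum a_j^2=\infty$, Theorem 5.1 rules out even the root-$n$ rate.

This boundary is caused by noncompliance. Take $a_j=(j+1)^{-1/2}/2$, which lies on the impossible side, but suppose that $D=Z$, $e_s$ is known and $w\le M$. Average $\hat U$ within each stratum of $B$, using zero for empty strata, and then average over $A$. Sampling noise contributes $O(n^{-1/2})$. With $p_j=P_B(X=j)$, the empty strata contribute in mean at most
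$$M\sum_jp_j(1-p_j)^na_j\le M\Big(n^{-1}\sum_{j<n}a_j+a_n\Big)=O(n^{-1/2}).$$
Thus a class can permit root-$n$ transport of a trial but not of an IV study, even one with a strong overall first stage.

For Hölder balls of order $\nu<d/2$, $J$ disjoint bumps give a box of size proportional to $J^{1/2-\nu/d}$. The threshold $d/2$ therefore cannot be lowered.

For general convex symmetric classes, our conditions agree up to a logarithm. If such a class fat-shatters $k+1$ points with margin $\epsilon\le1/2$, convexity and symmetry give a box of size $\epsilon\sqrt k$. Bounded box size thus implies $\operatorname{fat}_\epsilon(\mathcal F)=O(\epsilon^{-2})$. By [21, Theorem 1], the $L_2$ entropy at radius $\epsilon$ under any law is $O\{\operatorname{fat}_{c'\epsilon}(\mathcal F)\log(2/\epsilon)\}$ for an absolute constant $c'>0$. Dudley's entropy bound then shows that $R_k=O(\sqrt k\log^{3/2}k)$, uniformly over covariate laws, is necessary for uniform root-$n$ replication. By Theorem 4.1, $R_k=O(\sqrt k)$ is sufficient.

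## 6 Discussion

Monotonicity is ordinarily an identifying assumption. Here it also replaces accurate estimation of the first stage, because knowing the direction of each correction is enough to balance two complier populations. This delivers the rate-free inference sought in [1] for the target study's own LATE.

The price is a known class for the conditional LATE and a known bound on $r$. Product-rate methods remain useful when $\beta$ is rough and $r$ is easy to estimate. Our weights can be negative, and version (a) pays for its robustness by replacing $r^2$ with $M^2$ in the variance. Each step requires the expected solution of a linear maximization over $\mathcal H$, and we have not studied numerical performance. Closing the logarithmic gap for general classes remains open.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

Write $S_nh=\sum_i(S_n)_ih(X_i)=n\mathbb P_A[\hat Vh]-\sum_{i\in B}\gamma_i\hat V_ih(X_i)$. Adding and subtracting $\beta$ gives
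$$\hat\psi-\theta\bar V_A=\mathbb P_A[\hat V(\beta-\theta)]+\frac1n\sum_{i\in B}\gamma_i\hat W_i-\frac1nS_n(\beta-\hat\beta). \tag{5}$$
The first two terms form a martingale, up to the biases in (1). Lemmas 7.1 and 7.2 bound the last term by the complexity of $\mathcal H$, and Lemma 7.3 shows that this complexity is negligible.

Let $\mathcal K\subset[-2,2]^{N+n}$ be the closed convex hull of the vectors $\pm(h(X_i))_i$, $h\in\mathcal H$. Then $\|S\|_{\mathcal H}=\max_{u\in\mathcal K}\langle S,u\rangle$. This Lipschitz convex function is differentiable almost everywhere, with gradient equal to the maximizer $u^*(S)$. Since $\xi$ has a density,
$$\nabla\Phi(S)=E_\xi u^*(S+\xi)\in\mathcal K.$$
Put $\sigma_i=\operatorname{sgn}(\xi_i)$ and $H_i(S)=E_\xi[\sigma_iu_i^*(S+\xi)]$.

**Lemma 7.1.** *For all $S$, all $i$ and all $|y|\le\kappa$,*
$$\Phi(S+y\mathbf 1_i)-\Phi(S)-y\,\partial_i\Phi(S)\le2\kappa H_i(S).$$
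*For every set $I$ of subjects,*
$$\sum_{i\in I}H_i(S)\le E_\sigma\sup_{h\in\mathcal H}\Big|\sum_{i\in I}\sigma_ih(X_i)\Big|.$$

*Proof.* Fix the coordinates of $\xi$ other than the $i$th, and let $\phi(z)$ be the value of $\|S+\xi\|_{\mathcal H}$ at $\xi_i=z$. Its derivative $\phi'$ is bounded and nondecreasing. Let $\rho$ be the Laplace density and $G(y)=\int\phi(z)\rho(z-y)\,dz$.

For $|y|\le\kappa$ we have $\rho(z-y)\le3\rho(z)$. Also $\rho'(z)=-\operatorname{sgn}(z)\rho(z)/\kappa$. Integration by parts gives
$$G''(y)=\int\rho(z-y)\,d\phi'(z)\le3\int\rho\,d\phi'=\frac3\kappa E[\sigma_i\phi'(\xi_i)].$$
Almost surely $\phi'(\xi_i)=u_i^*(S+\xi)$. Taylor's formula, followed by averaging over the other coordinates, proves the first claim. The second holds because $u^*\in\mathcal K$. ∎

**Lemma 7.2.** *Under Assumptions 1–3, for nonrandom $\mathcal H$ and $\lambda\ge0$,*
$$E\|S_n\|_{\mathcal H}+c\lambda\sum_{i\in B}E\big[\delta_B(X_i)1\{\gamma_i\ne\hat r(X_i)\}\big]\le C\{\mathfrak R(\mathcal H)+n\varepsilon_n\}+n\lambda E_B[\delta_B|\hat r-r|].$$

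*Proof.* We bound the initial value of $\Phi$ and its expected increase at each step. Abbreviate $R_k^s=R_k^s(\mathcal H)$, $\delta_i=\delta_B(X_i)$, $r_i=r(X_i)$ and $\hat r_i=\hat r(X_i)$.

*Initial value.* The part of $\xi$ belonging to study $B$ equals
$$\int_0^\infty\sum_{i\in B:\,|\xi_i|>z}\sigma_i\mathbf 1_i\,dz.$$
The magnitudes $|\xi_i|$ are exponential and independent of the signs and covariates. Exactly $k$ of them exceed $z$ on an interval of mean length $\kappa/k$. The same holds in study $A$, so the triangle inequality gives
$$E\Phi(0)\le\kappa\,\mathfrak R(\mathcal H). \tag{6}$$

Let $\mathcal G_t$ be generated by the data of $A$, all covariates of $B$, and the indices and records of the first $t$ subjects in the ordering. Let $I_t=\{\pi(t),\dots,\pi(n)\}$ and $k=n-t+1$. Given $\mathcal G_{t-1}$, the index $\pi(t)$ is uniform on $I_t$, and the rest of its record follows the study $B$ law given its covariates. Since $\pi$ is independent of the data, the covariates indexed by $I_t$ are unconditionally an i.i.d. sample of size $k$.

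Put $u=\nabla\Phi(S_{t-1})$, which is $\mathcal G_{t-1}$-measurable, and write
$$\Phi(S_t)-\Phi(S_{t-1})=\langle u,S_t-S_{t-1}\rangle+Q_t.$$

*The remainder.* With $i=\pi(t)$,
$$S_t-S_{t-1}=\frac1{2N}\sum_{j\in A}(2\hat V_j\mathbf 1_j)+\frac12(-2\gamma_i\hat V_i\mathbf 1_i).$$
This is a convex combination of coordinate steps of length at most $\kappa$. By convexity and Lemma 7.1,
$$E[Q_t\mid\mathcal G_{t-1}]\le\frac\kappa N\sum_{j\in A}H_j(S_{t-1})+\frac\kappa k\sum_{i\in I_t}H_i(S_{t-1}).$$
The second bound in Lemma 7.1 does not depend on $S$. Therefore
$$EQ_t\le\kappa\,(R_N^A/N+R_k^B/k). \tag{7}$$

*The linear term.* For $i\in I_t$, let $\gamma_i^t$ be the weight that $i$ would receive if chosen at step $t$. Define
$$\Delta_t=\Big\|q-\frac1k\sum_{i\in I_t}r_i\delta_i\mathbf 1_i\Big\|_{\mathcal H}.$$
Since $u\in\mathcal K$,
$$\begin{aligned}E[\langle u,S_t-S_{t-1}\rangle\mid\mathcal G_{t-1}]&=\langle u,q\rangle-\frac1k\sum_{i\in I_t}\gamma_i^t\{\delta_i+b_B(X_i)\}u_i\\&\le\Delta_t+\frac1k\sum_{i\in I_t}\big\{\delta_i(r_i-\gamma_i^t)u_i+2M|b_B(X_i)|\big\}.\end{aligned} \tag{8}$$
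Assumption 3 gives $E_A[\delta_Ah]=E_B[r\delta_Bh]$ for every $h$. Symmetrization, contraction with bounded multipliers, and (1) then yield
$$E\Delta_t\le C(R_N^A/N+R_k^B/k+\varepsilon_n). \tag{9}$$

If $|u_i|<\lambda$, then $(r_i-\gamma_i^t)u_i\le\lambda|r_i-\hat r_i|$. Otherwise $(r_i-\gamma_i^t)u_i\le-(M-r_i)|u_i|\le-c\lambda$. Monotonicity gives $\delta_i\ge0$, so
$$\delta_i(r_i-\gamma_i^t)u_i\le\lambda\delta_i|r_i-\hat r_i|-c\lambda\delta_i1\{\gamma_i^t\ne\hat r_i\}. \tag{10}$$

Combine (1) and (6)–(10), and sum over $t$. Averaging over leave-one-out samples shows that $R_k^A/k$ is nonincreasing, so $nR_N^A/N\le\mathfrak R(\mathcal H)/c$. Finally, Jensen's inequality gives $\|S_n\|_{\mathcal H}\le\Phi(S_n)$. ∎

**Lemma 7.3.** *Under Assumptions 1–3 and Conditions 1–4, there is a nonrandom $\eta_n\to0$ such that, with probability tending to one, the construction (2) satisfies*
$$\beta-\hat\beta\in\mathcal H\subset\mathcal F^A_{\eta_n}\cap\mathcal F^B_{\eta_n},\qquad \bar\delta_B/2\le\mathbb P_0\hat V\le2\bar\delta_B.$$
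*On this event, $\mathfrak R(\mathcal H)=o(\sqrt n)$ uniformly.*

*Proof.* Use $4fg=(f+g)^2-(f-g)^2$, symmetrization and contraction. With Conditions 1 and 2 and (1), these give
$$\sup_{f,g\in\mathcal F}\big|\mathbb P_0[(\hat U-f\hat V)g]-E_B[\delta_B(\beta-f)g]\big|=O_P(\sqrt{\ell_n/n}+\varepsilon_n)=o_P(\tau_n).$$
Suppose this supremum is below $\tau_n$. Then $\beta\in\hat{\mathcal F}$. For $f\in\hat{\mathcal F}$, taking $g=\beta$ and $g=f$ gives $E_B[\delta_B(\beta-f)^2]\le4\tau_n$. Hence, for every $T>0$,
$$\|f-\beta\|_B^2\le4P_B(\delta_B\le T\tau_n)+4/T.$$
Conditions 3 and 4 now provide $\eta_n$. Condition 4 also gives $\bar\delta_B/\tau_n\to\infty$, while $\mathbb P_0\hat V-\bar\delta_B=o_P(\tau_n)$.

For the last claim, fix $a\in(0,1)$. The terms of $\mathfrak R(\mathcal H)$ with $k\le an$ sum to $O(\sqrt{an})$, since $R_k^s(\mathcal H)\le2R_k^s(\mathcal F)$. The others sum to $o(\sqrt n)$ by Condition 2. Let $a\downarrow0$. ∎

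Condition from now on on a set-aside sample in the event of Lemma 7.3. In case (a), $\lambda=0$. In case (b), $\lambda$ is within a factor of two of $1/(\sqrt n\,\bar\delta_B)$ for large $n$. In both cases the right side of Lemma 7.2 is $o(\sqrt n)$.

Let $F_j$ be $\hat V_j\{\beta(X_j)-\theta\}$ minus its mean. That mean is $O(\varepsilon_n)$ because $E_A[\delta_A(\beta-\theta)]=0$. By (1) and (5),
$$\sqrt n(\hat\psi-\theta\bar V_A)=\frac{\sqrt n}N\sum_{j\in A}F_j+\frac1{\sqrt n}\sum_{i\in B}\gamma_i\{\hat W_i-b_W(X_i)\}+o_P(1). \tag{11}$$
Reveal first $\pi$ and the covariates of $B$, then the records of $A$ one at a time, and then the records of $B$ in the order $\pi$. Each $\gamma_i$ is determined before record $i$ is revealed. The summands in (11) are therefore martingale differences bounded by $C/\sqrt n$. Condition 4 gives $\bar V_A/\bar\delta_A\to_P1$, and hence $\hat\theta-\theta\to_P0$.

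We next show that
$$\frac1n\sum_{i\in B}E|\gamma_i^2-\bar\gamma^2(X_i)|\to0. \tag{12}$$
In case (a) this is immediate, since $\gamma_i^2=M^2$. In case (b), the second term on the left of Lemma 7.2 and the consistency of $\hat r$ give $n^{-1}\sum_iE[\delta_i|\gamma_i-r_i|]=o(\bar\delta_B)$. Thus, for every $T>0$,
$$\frac1n\sum_{i\in B}E|\gamma_i-r_i|\le2MP_B(\delta_B\le\bar\delta_B/T)+T\cdot o(1). \tag{13}$$
Letting $n\to\infty$ and then $T\to\infty$ shows that the left side vanishes. This proves (12).

By (1), (12) and the law of large numbers for bounded arrays, the conditional variances in (11) sum to $v_n+o_P(1)$. When $\liminf v_n>0$, the martingale central limit theorem [22, Corollary 3.1] shows that (11) divided by $\sqrt{v_n}$ converges to $N(0,1)$. The same facts, together with $\|\hat\beta-\beta\|_s\le\eta_n$ and $\hat\theta-\theta\to_P0$, give $\hat v-v_n\to_P0$.

Finally, in case (b), the martingale
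$$n^{-1/2}\sum_{i\in B}\big[\gamma_i\{\hat W_i-b_W(X_i)\}-r_iW_i\big]$$
has second moment at most $C\{n^{-1}\sum_iE|\gamma_i-r_i|+E_B(\hat W-W)^2\}$. This tends to zero by (13) and consistency. Similarly, $F_j$ may be replaced by $V_j\{\beta(X_j)-\theta\}$ in (11). This proves (3). ∎

### 7.2 Proof of Theorem 4.1

Here $\beta-\hat\beta=\beta\in\mathcal F$. Equations (1) and (5), orthogonality of martingale differences, and Lemma 7.2 give
$$E|\hat\psi-\theta\bar V_A|\le C\{n^{-1/2}+\varepsilon_n+\mathfrak R(\mathcal F)/n\}.$$
On $\{\bar V_A\ge\bar\delta_A/2\}$, the error is at most $2|\hat\psi-\theta\bar V_A|/\bar\delta_A$. By Markov's inequality, the complement has probability at most $C(n^{-1/2}+\varepsilon_n)/\bar\delta_A$, and the error there is at most two. This proves (4).

If $\hat e_s=e_s$, the first two terms of (5) form an exact martingale, whether or not Assumption 3 holds. It has $N$ increments bounded by $2L/N$ and $n$ increments bounded by $2ML/n$. The last term of (5) is at most $\|S_n\|_{\mathcal F}/n$ in absolute value, so Azuma's inequality gives the coverage.

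The length of the set is at most two. On $\{\bar V_A\ge\bar\delta_A/2\}$, it is at most $4/\bar\delta_A$ times the right side of its defining inequality. Lemma 7.2 completes the proof. ∎

### 7.3 Proof of Theorem 5.1

We compare two mixtures with correlated perturbations, following the general method of [23]. The first stage in each perturbed stratum is set just below its noise level.

*The laws.* Take a box of size $\Lambda>1$, and put
$$a=\Lambda^{-1/8},\qquad p_j=a^2\epsilon_j^2/\Lambda^2,\qquad d_j=(\Lambda np_j)^{-1/2}.$$
Let the box change with $n$ so slowly that $\Lambda\to\infty$ and $\max_jd_j\le1/4$. In both studies, give mass $p_j$ to $x_j$ and mass $1-a^2$ to $x_0$, and let $Z$ be an independent fair coin. For $\sigma\in\{\pm1\}^J$, set
$$\delta_A(x_0)=\delta_B(x_0)=\tfrac12,\qquad\delta_B(x_j)=d_j,\qquad\delta_A(x_j)=(1+a\sigma_j)d_j.$$
Noncompliers are always-takers or never-takers with equal probability. All potential outcomes are fair coins, except that a complier's treated outcome is Bernoulli with mean $1/2+\beta(X)$.

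Let $\mathcal P_n$ consist of these laws with $\beta=0$ or $\beta=f_\sigma$. Use $\hat e_s=\hat\mu_z^B=1/2$, $\hat m_z^s=(1+2z)/4$ and $\hat r=1$. Then $\varepsilon_n=0$ and $r\le2$. The fitted functions are exact at $x_0$, whose mass tends to one, and the outcome variance there is $1/4$. This gives the first claim.

*Separation.* Let $\sigma$ be uniform. Let $\bar P_0$ and $\bar P_1$ be the resulting laws of the available data under $\beta=0$ and $\beta=f_\sigma$. In the first case $\theta=0$. In the second,
$$\sqrt n\,\bar\delta_A\theta=a\Lambda^{-3/2}\sum_j\epsilon_j^2(a+\sigma_j),$$
which has mean $\Lambda^{1/4}$ and variance at most one. Since $\bar\delta_A\le1$, we have $\sqrt n\,\theta\ge\Lambda^{1/4}/2$ with probability tending to one.

*Information in study $A$.* Its available data have the same law under both mixtures. Given these data, the signs $\sigma_j$ are independent, with means $t_j$. Given only the covariates of $A$, with stratum counts $N_j$, the $t_j$ are independent.

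A subject at $x_j$ is informative only through $1\{D=Z\}$, which is Bernoulli with mean $(1+d_j+a\sigma_jd_j)/2$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, its mutual information with $\sigma_j$ is at most $a^2d_j^2/(1-d_j^2)\le2a^2d_j^2$. Mutual information is subadditive over conditionally independent observations. Pinsker's inequality therefore gives
$$E[t_j^2\mid N_1,\dots,N_J]\le4a^2d_j^2N_j. \tag{14}$$

*The likelihood ratio.* For one record of $B$, the likelihood ratio relative to $\beta=0$ is
$$1+ZD(2Y-1)\frac{4\delta_B(X)\beta(X)}{1+\delta_B(X)}.$$
The null expectation of the product of the ratios for $f_\sigma$ and $f_{\sigma'}$ is $1+n^{-1}\sum_jg_j\sigma_j\sigma_j'$, where $g_j=4\epsilon_j^2/\{\Lambda(1+d_j)\}$. Take $\sigma$ and $\sigma'$ to be independent posterior draws given study $A$. Then
$$\begin{aligned}\int\Big(\frac{d\bar P_1}{d\bar P_0}\Big)^2d\bar P_0&\le E\exp\Big(\sum_jg_j\sigma_j\sigma'_j\Big)=E\prod_j(\cosh g_j+t_j^2\sinh g_j)\\&\le\exp\Big(\sum_jg_j^2/2\Big)\,E\prod_j(1+g_jt_j^2).\end{aligned}$$
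Since $\epsilon_j\le1/2$, we have $\sum_jg_j^2/2\le2$. Multinomial counts satisfy $E\prod_{j\in I}N_j\le\prod_{j\in I}np_j$ for every set $I$. By (14), the last expectation is therefore at most
$$\exp\Big(4a^2\sum_jg_jnp_jd_j^2\Big)\le\exp(16).$$
The Cauchy–Schwarz inequality now gives $\bar P_1(\mathcal E)^2\le\exp(18)\,\bar P_0(\mathcal E)$ for every event $\mathcal E$.

If $\sqrt n(\tilde\theta-\theta)$ were uniformly bounded in probability, the event $\{\sqrt n\,\tilde\theta>\Lambda^{1/4}/4\}$ would have probability tending to zero under $\bar P_0$ and to one under $\bar P_1$. This is a contradiction. ∎
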